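# Mixed-integer hulls from several adjacent simplex bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersen, Louveaux and Weismantel proposed to derive cuts from two adjacent simplex bases instead of one. We ask how many bases are needed if such cuts, applied in rounds, are to reach the mixed-integer hull. A round adds all cuts from all relaxations formed by a basis and $k$ adjacent bases, and then deletes redundant inequalities. For rational polytopes with two integer and $n\ge1$ continuous variables, we show that finitely many rounds always suffice if and only if $k\ge n-1$. In particular, the intersection of all corner polyhedra has infinite rank on a four-dimensional polytope whose hull is obtained from pairs of adjacent bases in one round. With $m\ge 2$ integer variables, the value of $k$ from which on convergence is always finite lies between $(2^{m-1}-1)n-m+1$ and $(2^m-1)n$.

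**Keywords** Mixed Integer Programming, Corner Polyhedra, Adjacent Bases, Rank, Lattice-Point-Free Polyhedra

## 1 Introduction

We consider a polyhedron and its mixed-integer set,
$$P:=\{(x,w)\in\mathbb R^m\times\mathbb R^n: q(x,w)\ge0\text{ for }q\in\mathcal A\},\qquad P_I:=P\cap(\mathbb Z^m\times\mathbb R^n),$$
where $m\geq 1$ and $\mathcal A$ is a finite set of non-constant rational affine functions. The rank of a set of inequalities is the rank of their linear parts, and we assume that $\mathcal A$ has rank $d:=m+n$. A *basis* is a subsystem of $d$ inequalities of rank $d$. It need not be feasible.

A *$k$-relaxation* of $P$ is a polyhedron defined by a subsystem of rank $d$ with at most $d+k$ inequalities. Any inequality can be pivoted into a given basis, so a $k$-relaxation is the intersection of the cones of one basis and of at most $k$ adjacent bases. Define
$$C_k(P):=\bigcap\{\operatorname{conv}(Q_I): Q\text{ is a $k$-relaxation of }P\},\qquad P^0:=P,\quad P^{t+1}:=C_k(P^t).$$
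The *$k$-rank* of $P$ is the least $t$ with $P^t=\operatorname{conv}(P_I)$, and it is infinite if there is no such $t$.

Like other closures that are defined through bases [11], $C_k$ depends on the system of inequalities. We describe every $P^t$ by an irredundant system. In our examples all $P^t$ are full-dimensional, so this system is unique up to scaling. Our convergence proofs apply to every choice of systems for the iterates.

The set $C_0(P)$ is the intersection of all corner polyhedra [15]. It satisfies every intersection cut [6] from every simplex tableau, whatever the number of rows. Cook, Kannan and Schrijver [10] showed that split cuts can fail to reach $\operatorname{conv}(P_I)$ in finitely many rounds when $(m,n)=(2,1)$, and this motivated the study of cuts from two rows of a tableau [3]. Andersen, Louveaux and Weismantel [2] then added upper bounds on the non-basic variables, in order to use two adjacent bases, and they found new facets. Their model with $k$ finite bounds is a $k$-relaxation.

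For a single round it is known that split cuts only need one basis at a time [1], whereas more general cuts may need several [7, 8, 12]. The mixed-integer Helly theorem [5, 16] gives $C_k(P)=\operatorname{conv}(P_I)$ for $k\ge(n+1)2^m$. Finite convergence has been studied for disjunctions that are applied to all of $P$. Del Pia and Weismantel [13] proved that disjunctions from integral lattice point free polyhedra suffice. For $m=2$ these are splits and a single type of triangle, regardless of $n$. Jörg [17] showed that the disjunctions need exponentially many terms in $m$. These results do not say how many bases have to be combined.

In this paper we determine this number for two integer variables. For $n\ge1$, all rational polytopes in $\mathbb R^2\times\mathbb R^n$ have finite $k$-rank if and only if $k\ge n-1$. Thus no fixed number of adjacent bases is enough, even for two rows. Moreover, each additional basis can reduce the rank from infinity to one. We deduce that $C_0$ has finite rank on all rational polytopes only when $m=1$, when $n=0$, or when $(m,n)=(2,1)$. Split cuts already suffice in the first two cases. The only further case covered by all multi-row cuts together is therefore the dimension of the example in [10].

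For $m\ge2$ and $n\geq1$ we show that all rational polytopes have finite $k$-rank when $k\ge(2^m-1)n$, and that this fails for $k=(2^{m-1}-1)n-m$ whenever this number is non-negative. For large $m$ and $n$, an arbitrary finite number of rounds thus saves at most a factor of about two over the Helly bound for a single round.

Basic properties of $C_k$ are collected in Sect. 2. In Sect. 3 we construct a family of polytopes on which all iterates can be computed exactly. The convergence results are in Sect. 4, where we also return to the model of [2].

## 2 Basic properties of $C_k(P)$

For a rational polyhedron $Q$ with $Q_I\neq\emptyset$, the set $\operatorname{conv}(Q_I)$ is a rational polyhedron with the same recession cone as $Q$ [18]. Hence $C_k(P)$ is a rational polyhedron, and
$$\operatorname{conv}(P_I)\subseteq C_{k+1}(P)\subseteq C_k(P)\subseteq P.$$
We call an affine function *valid* for a set if it is non-negative on that set. The projection onto the $x$-space is denoted by $\operatorname{proj}$.

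**Observation 1**

*(i) A subsystem whose cardinality exceeds its rank by at most $k$ is part of the system of a $k$-relaxation.*

*(ii) If $P$ is a full-dimensional polytope, then $C_k(P\times[0,1])=C_k(P)\times[0,1]$, whether the new variable is integer or continuous.*

For (i), extend a maximal independent subset to a basis. For (ii), a $k$-relaxation of the product contains at least one of the two new bounds. It is therefore of the form $Q\times J$, where $Q$ is a $k$-relaxation of $P$ and $J$ is an interval, and its mixed-integer hull is $\operatorname{conv}(Q_I)\times J$. Every $Q$ occurs with $J=[0,\infty)$ and with $J=(-\infty,1]$.

**Lemma 1** [1] *Let $\pi(x)$ be a non-constant affine function with integer coefficients. Then*
$$C_0(P)\subseteq\operatorname{conv}\big((P\cap\{\pi\le0\})\cup(P\cap\{\pi\ge1\})\big).$$

It follows that the iterates converge in the limit. This is essentially a result of Owen and Mehrotra [19].

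**Lemma 2** *Let $P$ be a polytope. An affine function $\ell$ that is positive on $\operatorname{conv}(P_I)$ is valid for some $P^t$.*

Proof: Let $P^\infty:=\bigcap_tP^t$, and suppose an extreme point $(\bar x,\bar w)$ of $P^\infty$ has $\bar x_i\notin\mathbb Z$. By Lemma 1, for every $t$ this point lies between a point of $P^t$ with $x_i\le\lfloor\bar x_i\rfloor$ and a point of $P^t$ with $x_i\ge\lceil\bar x_i\rceil$. By compactness it lies between two such points of $P^\infty$, which is a contradiction. Hence $P^\infty=\operatorname{conv}(P_I)$. The nested compact sets $P^t\cap\{\ell\le0\}$ therefore have empty intersection, and one of them is empty. ■

**Lemma 3** *Let the rational affine function $\ell$ be valid for $P_I$ and vanish on a rational polytope $G\subseteq P$. Suppose the relative interior of $\operatorname{proj}(G)$ contains an integer point $p$. Then there is a rational affine function $\tau(x)$ that vanishes on $\operatorname{proj}(G)$ such that $\ell+\tau$ is valid for $P$.*

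Proof: Suppose $z\in P$ projects into the affine hull of $\operatorname{proj}(G)$. Some convex combination of $z$ and a point of $G$, with positive weight on $z$, projects to $p$. This combination belongs to $P_I$, so $\ell(z)\ge0$. The function $\tau$ is now given by linear programming duality. ■

**Lemma 4** [4, 20] *A polygon with integer vertices and no integer point in its interior either has lattice width one or is unimodularly equivalent to $T:=\operatorname{conv}\{(0,0),(2,0),(0,2)\}$.*

**Example 1:** Let $m=n=2$ and $W:=w_1+w_2$. Consider the nine inequalities
$$
\begin{aligned}
x_2&\ge0,& x_1-W&\ge0,& 2-x_1-x_2-W&\ge0,\\
w_j+x_2&\ge0,& 3w_j+x_1-W&\ge0,& 3w_j+2-x_1-x_2-W&\ge0\qquad(j=1,2).
\end{aligned}
$$
The second row implies
$$w_1+x_2\ge0,\qquad w_1+x_1\ge0,\qquad w_1+2-x_1-x_2\ge0.\tag{1}$$
For integer $x$, one of $x_1$, $x_2$ and $2-x_1-x_2$ is non-positive. Hence $w_1\ge0$ on $P_I$. Five inequalities are used to obtain (1), and they form two adjacent bases. We will see that no iterate of $C_0$ satisfies $w_1\ge0$. ■

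## 3 A family of polytopes preserved by the closure

In order to bound the $k$-rank from below, we have to know which inequalities are available in every round. We therefore construct a family of polytopes that $C_k$ maps to itself.

Let $m\ge2$ and $r:=m-1$. For $v\in\{0,1\}^r$ define
$$g_v(x):=\sum_{i:v_i=0}x_i+\sum_{i:v_i=1}(2-x_m-x_i),\qquad K:=\{x\in\mathbb R^m: x_m\ge0,\ g_v(x)\ge0\text{ for all }v\}.$$
Write $\bar v$ for the complement of $v$ and $\operatorname{dist}$ for the Hamming distance. We have
$$g_v+g_{\bar v}=r(2-x_m),\qquad \sum_{v':\,\operatorname{dist}(v,v')=1}g_{v'}=(r-1)g_v+g_{\bar v},\tag{2}$$
and $g_v(u,1)=\operatorname{dist}(u,v)$ for $u\in\{0,1\}^r$.

Let $a:=(1,\dots,1,0)$, so that $g_v(a)=r$. The set $K$ is the pyramid with apex $2e_m$ over the cross-polytope with vertices $a\pm re_i$, $i\le r$. A related polytope is used in [17].

**Observation 2** *The polytope $K$ has integer vertices and $2^r+1$ facets. Each facet contains one of the integer points $a$ and $(u,1)$ in its relative interior. Every $x\in\mathbb Z^m$ satisfies $x_m\le0$, or $g_v(x)\le0$ for some $v$.*

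For $x_m\ge2$ the last statement follows from (2). For $x_m=1$, take $v_i=0$ exactly when $x_i\le0$.

In the rest of this section we assume $n\ge2$ and fix
$$k:=(2^{m-1}-1)n-m,\qquad\text{so that}\qquad d+k=2^rn.$$
Put $W:=\sum_jw_j$, $\mu_*:=x_m$ and $\mu_v:=g_v(x)-rW$. The substitution $\xi:=(x-Wa,\,1-W)\in\mathbb R^{m+1}$ identifies $\mathbb R^m\times\mathbb R^n$ with the hyperplane
$$H:=\{(\xi,w):\xi_{m+1}+W=1\}.$$
It turns $\mu_*$ and the $\mu_v$ into the linear forms in $\xi$ that define the facets of the cone $\hat K$ generated by $K\times\{1\}$. Hence
$$S:=(\hat K\times\mathbb R^n_+)\cap H=\operatorname{conv}\big((K\times\{0\})\cup\{(a,e_1),\dots,(a,e_n)\}\big)$$
is a full-dimensional polytope, and all its vertices have integer $x$.

**Definition 1** *A pair $(\alpha,\beta)$ of positive rationals is* admissible *if*
$$\gamma:=\beta-nr>0\qquad\text{and}\qquad\alpha(\gamma+r)\le\beta\gamma.$$
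*For such a pair, $P(\alpha,\beta)$ is defined by $\mu_*\ge0$, $\mu_v\ge0$ and*
$$[j,*]:\ \ \alpha w_j+\mu_*\ge0,\qquad\qquad[j,v]:\ \ \beta w_j+\mu_v\ge0,$$
*for all $j\le n$ and $v\in\{0,1\}^r$. The set of the $2^rn$ inequalities $[j,v]$ is denoted by $E$. We also define*
$$\alpha':=\beta\gamma/r,\qquad\beta':=\beta(\gamma+1).$$

The pair $(1,nr+1)$ is admissible, and for $m=n=2$ it gives Example 1. If $(\alpha,\beta)$ is admissible, then $\alpha'\ge\alpha$, $\beta'\ge\beta$ and $\gamma':=\beta'-nr\ge\gamma$. Thus $\gamma(\gamma'+r)\le r(\gamma+1)\gamma'$, which says that $(\alpha',\beta')$ is admissible.

Summing $[1,v],\dots,[n,v]$ gives $\gamma W+ng_v\ge0$. Inserting this into $[j,v]$ shows that
$$[1,v],\dots,[n,v]\quad\text{imply}\quad\gamma w_j+g_v(x)\ge0\ \text{ for all }j.\tag{3}$$

**Lemma 5** *Let $(\alpha,\beta)$ be admissible and $P=P(\alpha,\beta)$.*

*(i) $P$ is a polytope that strictly contains $S$, and all $[j,v]$ and $[j,*]$ define facets of $P$.*

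*(ii) $E$ has rank $d-1$, and $E\cup\{[j,*]\}$ has rank $d$.*

*(iii) $C_{k+1}(P)=\operatorname{conv}(P_I)=S$.*

Proof: (i) Clearly $S\subseteq P$. By (2) we have $\mu_v+\mu_{\bar v}+r\mu_*=2r\xi_{m+1}$. On $P$ this gives $W\le1$ and, by $[j,v]$ and $[j,\bar v]$, also $\beta w_j\ge-r(1-W)$. Summing over $j$ yields $\gamma W\ge-nr$. Therefore $W$, $\xi$ and $w$ are bounded.

Let $\theta(\xi)$ be the minimum of $\mu_*/\alpha$ and of all $\mu_v/\beta$. Choose $\xi$ in the interior of $\hat K$, close to a relative interior point of a prescribed facet. The minimum is then attained only by the term of this facet. Put $w_j=-\theta(\xi)$ and $w_l=0$ for $l\ne j$. Since $\theta(\xi)\le r\xi_{m+1}/\beta<\xi_{m+1}$, a positive multiple of $(\xi,w)$ lies in $H$. It is a point of $P\setminus S$ at which only the prescribed inequality $[j,\cdot]$ is tight.

(ii) The linear parts in $E$ span the same space as the $d-1$ independent forms
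$$x_i+x_m/2\quad(i\le r),\qquad\beta w_j-rW-rx_m/2\quad(j\le n).$$
Their common kernel is spanned by a vector with $x_m=2\gamma$ and $w_1=\dots=w_n=r$. The form $\alpha w_j+x_m$ does not vanish on this vector.

(iii) By (ii), $E\cup\{[j,*]\}$ defines a $(k+1)$-relaxation. By Observation 2 and (3), its mixed-integer points satisfy $w_j\ge0$. Hence $C_{k+1}(P)\subseteq S\subseteq\operatorname{conv}(P_I)$. ■

A $k$-relaxation has too few inequalities to contain the system used in (iii). We first show that it always keeps $P(\alpha',\beta')$.

**Lemma 6** *Let $(\alpha,\beta)$ be admissible. Every $k$-relaxation $Q$ of $P(\alpha,\beta)$ satisfies $P(\alpha',\beta')\subseteq\operatorname{conv}(Q_I)$.*

Proof: The system of $Q$ has rank $d$ and at most $|E|$ inequalities. By Lemma 5(ii) it omits some $[j,u]\in E$. Let $\eta:=r/(\beta\gamma)$, and consider the point $z$ given by
$$x=(u,1),\qquad w_j=-\frac{\gamma+r}{\beta\gamma},\qquad w_l=-\eta\quad(l\ne j).$$
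At $z$ we have $W=-1/\gamma$, $\mu_*=1$ and $\mu_v=\operatorname{dist}(u,v)+r/\gamma$. The slack of $[l,v]$ is $\operatorname{dist}(u,v)$ for $l\ne j$, and the slack of $[j,v]$ is $\operatorname{dist}(u,v)-1$. All inequalities $[l,*]$ hold by admissibility. So $z$ violates only $[j,u]$, and $z\in Q_I$. Furthermore
$$\mu_*(z)\le\alpha'\eta,\qquad\mu_v(z)\le\beta'\eta,\qquad w_l(z)\le-\eta\qquad\text{for all $v$ and $l$.}\tag{4}$$

Now let $y\in P(\alpha',\beta')$ and $h:=\max\{0,-w_1(y),\dots,-w_n(y)\}$. Then $\mu_*(y)\ge\alpha'h$ and $\mu_v(y)\ge\beta'h$. By (4), in the coordinates $(\xi,w)$,
$$y-(h/\eta)z\in\hat K\times\mathbb R^n_+.$$
This cone is generated by $S$. Since $y$, $z$ and $S$ lie in $H$, it follows that $y\in\operatorname{conv}(S\cup\{z\})\subseteq\operatorname{conv}(Q_I)$. ■

**Lemma 7** *Let $(\alpha,\beta)$ be admissible. Then $C_k(P(\alpha,\beta))\subseteq P(\alpha',\beta')$.*

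Proof: Fix $u\in\{0,1\}^r$, and let $Q$ be defined by $(E\setminus\{[2,u]\})\cup\{[1,*]\}$. For $v\ne u$ the left-hand sides satisfy $[2,u]=[2,v]+[1,u]-[1,v]$. Hence this system has rank $d$, and $Q$ is a $k$-relaxation by Lemma 5. We claim that every point of $Q_I$ satisfies
$$\alpha'w_1+\mu_*\ge0\qquad\text{and}\qquad\beta'w_1+\mu_{\bar u}\ge0.\tag{5}$$
Since $u$ is arbitrary and the variables $w_j$ can be permuted, this proves the lemma.

If $w_1\ge0$, then (5) follows from $[1,*]$ and $[1,\bar u]$. Suppose $w_1<0$. Then $x_m\ge1$ by $[1,*]$, and $g_v>0$ for all $v\ne u$ by (3). Observation 2 gives $t:=-g_u\ge0$. By (2), we have $g_{\bar u}\le r+t$, and some $u'$ at distance one from $u$ satisfies $rg_{u'}\le g_{\bar u}$.

Adding $[2,u']$ and the inequalities $[l,u]$ for $l\ne2$ gives $\gamma W\ge(n-1)t-g_{u'}$. Since $n\ge2$, it follows that
$$r\gamma W\ge t-g_{\bar u}\ge-r.$$
From $[1,u]$ we have $\beta w_1\ge rW$. Therefore
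$$\alpha'w_1\ge\gamma W\ge-1\ge-\mu_*,\qquad\beta'w_1+\mu_{\bar u}\ge r\gamma W+g_{\bar u}\ge0.$$
This proves (5). ■

Lemmas 5–7 give the main result of this section.

**Theorem 1** *Let $m,n\ge2$, $k=(2^{m-1}-1)n-m$, and let $(\alpha,\beta)$ be admissible. Then*
$$C_k(P(\alpha,\beta))=P(\alpha',\beta').$$
*Consequently $P(\alpha,\beta)$ has infinite $k$-rank, and its $(k+1)$-rank is one.*

**Example 1 (continued):** Here $k=0$. The iterates have parameters $(1,3)$, $(3,6)$, $(24,30)$, $(840,870),\dots$, and the minimum of $w_1$ takes the values $-\frac23,-\frac2{11},-\frac1{40},-\frac1{1288},\dots$ The convergence is fast, but it is not finite. ■

The same iterates are obtained if only feasible bases are allowed. Indeed, all $[j,v]$ and $[j,*]$ are tight at one vertex of $P(\alpha,\beta)$, so the bases used in Lemma 7 are feasible.

The iterates also stay the same if the facets of all earlier iterates remain in the system. The point $z$ of Lemma 6 satisfies the earlier versions of all inequalities other than $[j,u]$. The only $k$-relaxations that are not covered by Lemma 6 thus consist of one version of each $[j,v]$. They contain the point with $x=a$ and $w_l=-r/\gamma$ for all $l$, which satisfies (4) with $\eta=r/\gamma$.

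Theorem 1 does not extend to systems with arbitrary redundant inequalities. If (1) is added to Example 1, then a single basis yields $w_1\ge0$.

## 4 A characterization of finite convergence

The main theorem of the paper is the following.

**Theorem 2** *Let $n\ge1$ and $k\ge0$. Every rational polytope in $\mathbb R^2\times\mathbb R^n$ has finite $k$-rank if and only if $k\ge n-1$. If $k\le n-2$, some such polytope has infinite $k$-rank and $(k+1)$-rank one.*

For more integer variables we obtain the following bounds.

**Theorem 3** *Let $m\ge2$ and $n\ge1$.*

*(i) If $k\ge(2^m-1)n$, every rational polytope in $\mathbb R^m\times\mathbb R^n$ has finite $k$-rank.*

*(ii) If $k=(2^{m-1}-1)n-m\ge0$, some rational polytope in $\mathbb R^m\times\mathbb R^n$ has infinite $k$-rank and $(k+1)$-rank one.*

In Sect. 4.1 we describe a smallest obstacle to finite convergence. We prove the two theorems in Sect. 4.2 and Sect. 4.3, and we consider upper bounds on non-basic variables in Sect. 4.4.

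### 4.1 General statements about critical inequalities

The argument in this subsection follows the induction on faces of Del Pia and Weismantel [13].

Let $P$ be a rational polytope of infinite $k$-rank. Then some rational affine function $\ell$ is valid for $P_I$ but for no $P^t$. Among these functions, choose one for which
$$F:=\operatorname{conv}(P_I)\cap\{\ell=0\}$$
has the smallest dimension. We call $\ell$ *critical* and put $L:=\operatorname{proj}(F)$. By Lemma 2, $F\ne\emptyset$. The vertices of $L$ are integer.

**Lemma 8** *Let $\ell$ be critical.*

*(i) If a rational affine function $g(x)$ is valid for $L$ and does not vanish on all of $L$, then $\ell+\delta g$ is valid for some $P^t$ and some $\delta>0$.*

*(ii) There is no affine function $\pi(x)$ with integer coefficients such that $\pi(L)=[0,1]$.*

*(iii) The relative interior of $L$ contains no integer point.*

Proof: (i) For small rational $\delta>0$, the function $\ell+\delta g$ is positive at all vertices of $\operatorname{conv}(P_I)$ outside $F$. It is therefore valid for $P_I$, and its zero set in $\operatorname{conv}(P_I)$ is a proper face of $F$. The claim follows from the choice of $\ell$.

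(ii) Otherwise we apply (i) to $\pi$ and $1-\pi$. For large $t$, the function $\ell$ is then valid for both $P^t\cap\{\pi\le0\}$ and $P^t\cap\{\pi\ge1\}$. By Lemma 1 it is valid for $P^{t+1}$.

(iii) Otherwise Lemma 3 gives $M>0$ and an affine function $\pi$ with integer coefficients, vanishing on $L$, such that $\ell+M\pi$ is valid for $P$. Since $\ell$ is not valid for $P$, the function $\pi$ is not constant. For small $\delta>0$, the function $\ell+\delta(1-\pi)$ is positive at all vertices of $\operatorname{conv}(P_I)$. By Lemma 2 it is valid for some $P^t$. As in (ii), $\ell$ is valid for $P^{t+1}$. ■

### 4.2 The two-row case

Proof of Theorem 2: Let $k\le n-2$. Theorem 1 with two integer and $k+2$ continuous variables gives a polytope with infinite $k$-rank and $(k+1)$-rank one. By Observation 1(ii), we may add the remaining continuous variables.

Now let $k\ge n-1$, and suppose $\ell$ is critical for a rational polytope $P$. By Lemmas 4 and 8 we may assume $L=T$. Choose three vertices of $F$ that project to the vertices of $T$, and let $G$ be their convex hull. After subtracting a rational affine function of $x$ from $w$, we have $G=T\times\{0\}$. Hence $\ell=c^Tw$ for some $c\in\mathbb Q^n$.

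Write $x_0:=2-x_1-x_2$. For $i=0,1,2$, let $G_i:=G\cap\{x_i=0\}$, and let $\mathcal A_i$ be the set of functions in $\mathcal A$ that vanish on $G_i$. Every $q\in\mathcal A_i$ is the sum of a linear form $b_q^Tw$ and a non-negative multiple of $x_i$.

The midpoint of $\operatorname{proj}(G_i)$ is integer. By Lemma 3, some function $\ell+M_ix_i$ is valid for $P$. It vanishes on $G_i$, so Farkas' lemma gives
$$\ell+M_ix_i=\sum_{q\in\mathcal A_i}\bar\lambda^i_q\,q,\qquad\bar\lambda^i\ge0,\quad M_i\ge0.\tag{6}$$
Thus $\bar\lambda$ belongs to the pointed cone
$$\Lambda:=\Big\{(\lambda^0,\lambda^1,\lambda^2)\ge0:\ \sum_{q\in\mathcal A_0}\lambda^0_qb_q=\sum_{q\in\mathcal A_1}\lambda^1_qb_q=\sum_{q\in\mathcal A_2}\lambda^2_qb_q\Big\}.$$
For $\lambda\in\Lambda$ denote the common sum by $c(\lambda)$. We show that $c(\lambda)^Tw$ is valid for $C_k(P)$ whenever $\lambda$ spans an extreme ray of $\Lambda$. Then $\ell=c(\bar\lambda)^Tw$ is valid for $C_k(P)$, which is a contradiction.

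Let $\mathcal B$ be the set of inequalities with a positive multiplier in $\lambda$. They imply
$$c(\lambda)^Tw+N_ix_i\ge0\qquad(i=0,1,2)\tag{7}$$
for some $N_i\ge0$. If some $N_i=0$ we are done, so assume all $N_i$ are positive. Every integer $x$ has some $x_i\le0$. Hence $c(\lambda)^Tw\ge0$ holds at all mixed-integer points that satisfy $\mathcal B$.

Let $n'\le n$ be the dimension of the span of $\{b_q:q\in\mathcal B\}$. Restricted to the support of $\lambda$, the equations of $\Lambda$ have rank at most $2n'$. Since $\lambda$ is extreme,
$$|\mathcal B|\le2n'+1.$$
The differences of the left-hand sides in (7) are $N_ix_i-N_jx_j$, and their linear parts span all linear forms in $x$. Therefore $\mathcal B$ has rank $n'+2$. Its cardinality exceeds its rank by at most $n'-1\le k$, and Observation 1(i) completes the proof. ■

### 4.3 The case of $m$ rows

Proof of Theorem 3(i): Suppose $\ell$ is critical, and let $\rho:=\dim L$. By Lemma 8(iii), $\rho\ge1$. After a unimodular transformation we have $L\subseteq\mathbb R^\rho\times\{0\}$. Write the facets of $L$ as $g_i(x_1,\dots,x_\rho)\ge0$ with integer coefficients.

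By Lemma 8(iii), the inequalities $g_i\ge1$ have no common solution in $\mathbb Z^\rho$. By Doignon's theorem [14], the same is true for $N\le2^\rho$ of them, say for $i=1,\dots,N$. By Lemma 8(i), there is a $t$ such that $\ell+\delta_ig_i$ is valid for $P^t$ for all $i\le N$ and suitable $\delta_i>0$.

The face $F_i:=F\cap\{g_i=0\}$ has dimension at least $\rho-1$. The affine functions that vanish on it thus form a space of dimension at most $d-\rho+1$. By Farkas' lemma, $\ell$ lies in the cone generated by $-g_i$ and the constraints of $P^t$ that vanish on $F_i$. By Carathéodory's theorem, linearly independent generators suffice. One of them is $-g_i$, since $\ell$ is not valid for $P^t$.

The other generators form a set $\mathcal B_i$ of at most $d-\rho$ constraints, and they imply $\ell\ge0$ wherever $g_i\le0$. They are independent and have a common zero, so their linear parts are independent.

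Hence $\ell\ge0$ at every mixed-integer point that satisfies $\mathcal B_1\cup\dots\cup\mathcal B_N$. The cardinality of this system exceeds its rank by at most
$$(2^\rho-1)(n+m-\rho)\le(2^\rho-1)2^{m-\rho}n\le(2^m-1)n.$$
By Observation 1(i), $\ell$ is valid for $P^{t+1}$, which is a contradiction. ■

For $n\ge2$, Theorem 3(ii) is Theorem 1. For $n=1$ it follows from the next lemma, which adapts the arguments of [10, 17].

**Lemma 9** *Let $m\ge3$, let $c$ be a rational interior point of $K$, and let $P:=\operatorname{conv}((K\times\{0\})\cup\{(c,-1)\})$. The $k$-rank of $P$ is infinite for $k<2^{m-1}-m$, and it is one for $k=2^{m-1}-m$.*

Proof: The $2^{m-1}+1$ facets through $(c,-1)$ have rank $m+1$. By Observation 2 they imply $w\ge0$ for integer $x$. This gives $\operatorname{conv}(P_I)=K\times\{0\}$ and the second statement.

Let $k<2^{m-1}-m$, and suppose $P^t$ contains a point with $w<0$. A $k$-relaxation $Q$ of $P^t$ has at most $2^{m-1}$ inequalities. Let $p$ be one of the $2^{m-1}+1$ integer points in Observation 2.

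If an inequality of $Q$ cuts off $(p,-\varepsilon)$ for all $\varepsilon>0$, then it is tight at $(p,0)$. It is therefore tight on the corresponding facet of $K\times\{0\}$. If this happened for two points $p$, the inequality would be $w\ge0$, which is not valid for $P^t$.

Hence $(p,-\varepsilon)\in Q_I$ for some $p$ and some $\varepsilon>0$. Since $c$ is interior to $K$, the set $\operatorname{conv}(Q_I)$ contains $(c,-\varepsilon')$ for all small $\varepsilon'>0$. There are finitely many $Q$, so $P^{t+1}$ contains a point with $w<0$. ■

**Corollary 1** *Every rational polytope in $\mathbb R^m\times\mathbb R^n$ has finite $0$-rank if and only if $m=1$, $n=0$ or $(m,n)=(2,1)$.*

Proof: For $m=1$, Lemma 8 leaves no possibility for $L$. For $n=0$, Lemma 1 shows that $C_0(P)$ is contained in the Chvátal closure of $P$, and the Chvátal rank is finite [9]. The case $(2,1)$ is part of Theorem 2.

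For $m,n\ge2$, take the product of Example 1 with unit intervals. For $m\ge3$ and $n=1$, use Lemma 9. ■

### 4.4 Upper bounds on the non-basic variables

The model of [2], written for $m$ rows, has the linear relaxation
$$x=f+\sum_js_jr^j,\qquad0\le s_j\le u_j,\tag{8}$$
with rational data and $u_j\in(0,\infty]$. We assume that the rays $r^j$ span $\mathbb R^m$, so that $x$ can be completed to rational coordinates $(x,w)$ on the space of the variables $s$. Whether the bounds give cuts that are beyond the reach of single bases depends on the number of rows.

**Theorem 4**

*(i) If $m=2$ and all $u_j$ are finite, then (8) has finite $0$-rank.*

*(ii) There is a set (8) with four rows, seven rays and exactly one finite upper bound whose $0$-rank is infinite. This holds for every choice of finite rational systems for the iterates.*

Proof: (i) Suppose $\ell$ is critical. As in Sect. 4.2 we obtain (6). Any two of the edges $G_i$ meet, so $\mathcal A_0\cup\mathcal A_1\cup\mathcal A_2$ does not contain both bounds of any variable. It is therefore part of a basis. By (6), $\ell$ is valid for $C_0(P)$, which is a contradiction.

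(ii) Let $h:=6-2x_3-3x_4$ and
$$g_1:=x_1+3x_2,\qquad g_2:=3h-2x_1-3x_2,\qquad g_3:=x_3,$$
$$g_4:=x_4,\qquad g_5:=h+2x_1,\qquad g_6:=h-2x_1.$$
The polytope $D:=\{x:g_1,\dots,g_6\ge0\}$ has the vertices $a^1,\dots,a^6$ given by
$$(3,-1,0,0),\ \ (-3,1,0,0),\ \ (3,4,0,0),\ \ (-3,8,0,0),\ \ (0,0,3,0),\ \ (0,0,0,2).$$
The point $f:=(0,\frac12,1,1)$ is interior to $D$. The only common zero of $g_1,\dots,g_4$ is $a^7:=(18,-6,0,0)$, where $g_5=42$ and $g_6=-30$.

Take $r^j:=a^j-f$, $u_7:=\frac1{30}$, and no other finite bound. Let $\ell:=\sum_{j=1}^7s_j-1$.

If a point of (8) has $\ell<0$, then $g_1,\dots,g_5>0$ and $g_6>-1$ at this point. For integer $x$ this forces $x_3=x_4=h=1$, $x_1=0$ and $0<x_2<1$, which is impossible. So $\ell$ is valid for $P_I$.

For $i=1,\dots,4$, the facet $g_i=0$ of $D$ has an integer point $p^i$ in its relative interior, namely
$$(0,0,1,1),\quad(0,1,1,1),\quad(0,1,0,1),\quad(0,1,1,0).$$
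Let $J_i:=\{j\le6:g_i(a^j)=0\}$. Write $p^i$ as a convex combination of the $a^j$, $j\in J_i$, with positive weights $\sigma^i$. Write $a^7$ as an affine combination of the same points with weights $\kappa^i$. For small $\varepsilon\ge0$, the point
$$s^i(\varepsilon):=\sigma^i+\varepsilon(e_7-\kappa^i)$$
lies in $P_I\cap\{\ell=0\}$ and has $x=p^i$. The set $P_I$ also contains $e_1,\dots,e_6$ and $3e_1$. Hence $\operatorname{conv}(P_I)$ is full-dimensional, and $\ell$ defines one of its facets.

Suppose $\ell$ is valid for $P^{t+1}$ but not for $P^t$. It then defines a facet of $P^{t+1}$, and so it is valid for $Q_I$, where $Q$ is the cone of one basis of $P^t$. Consequently $\ell$ does not decrease along the rays of $Q$. Since $\ell$ is not valid for $Q$, it is negative at the apex of $Q$.

Fix a small $\varepsilon>0$. A constraint of $Q$ that is tight at $s^i(\varepsilon)$ is also tight at $s^i(0)$ and $s^i(2\varepsilon)$. It therefore vanishes at $e_j$ for all $j\in J_i$, and then also at $e_7$.

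The point $s^i(\varepsilon)$ minimizes $\ell$ over $Q\cap\{x=p^i\}$. By duality, there is an affine function $\tau_i(x)$ such that $\ell+\tau_i$ is a non-negative combination of these tight constraints. Evaluating at $e_j$ for $j\in J_i$ shows that $\tau_i=M_ig_i$. We have $M_i\ne0$, because $\ell$ is not valid for $Q$.

Let $\Phi$ be the face of $Q$ on which all constraints that vanish at $e_7$ are tight. Then $\ell+M_ig_i=0$ on $\Phi$ for $i\le4$. Since $Q$ is simplicial, the affine hull of $\Phi$ contains $e_7$, and $\ell(e_7)=0$. So $\ell$ is not constant on $\Phi$. It therefore increases along some ray of $\Phi$ and vanishes at a point $\bar s\in\Phi$. At this point $g_1=\dots=g_4=0$, that is, $x=a^7$.

The projection of $Q\cap\{\ell=0\}$ thus contains $\operatorname{conv}(D\cup\{a^7\})=\{x:g_1,\dots,g_5\ge0\}$. This simplex has $(1,0,1,1)$ in its interior. A convex combination of the apex of $Q$ and a point of $Q\cap\{\ell=0\}$ now gives a point of $Q_I$ with $\ell<0$, which is a contradiction. ■

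### 4.5 Conclusion

When redundant inequalities are deleted after each round, the number of adjacent bases needed for finite convergence grows linearly with the number of continuous variables. For two integer variables and $n\ge1$ it is exactly $n-1$. The step from one basis to two adjacent bases proposed in [2] is thus the first level of a hierarchy in which no level can be replaced by finitely many rounds of the previous one.

Three questions remain. For $m\ge3$ the bounds of Theorem 3 do not meet, and their ratio tends to two as $m$ grows. For $m\ge3$ and $n\ge2$ we have not shown that every $k$ below the value in Theorem 3(ii) fails. Finally, we do not know how many bases are needed if all facets of all sets $\operatorname{conv}(Q_I)$ are kept, including those that are redundant for the closure.
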